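# The Worst-Case Convergence Rate of Genetic Operator MCMC with a Geometrically Ergodic Mutation Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic operator MCMC (GO-MCMC) is known to inherit geometric ergodicity from a reversible mutation kernel. Here its worst-case rate is determined without reversibility. Suppose that the mutation kernel is irreducible and geometrically ergodic with drift factor $e^{-\lambda}$, and that the recombination rate is $0<p<1$. From almost every starting population, the total variation error after $n$ steps is then at most $\exp(-(c-o(1))n^{1/3})$, where $c=\frac34\big(\pi^4\lambda^2(1-p)/(2p)\big)^{1/3}$. This holds for every population size and every recombination step that preserves the target. The power $1/3$ is attained by one-point crossing-over on a product target, and the constant $c$ is attained by a more general self-inverse operator.

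## 1 Introduction

The GO-MCMC algorithm of Lukka & Kujala [1] simulates a population of $N$ states, each with target distribution $\mu$. With probability $p$ a step recombines the population, and otherwise every individual is mutated by an ordinary MCMC kernel $P$. Evolutionary Monte Carlo [2] uses similar moves. Since the benefit of recombination depends on the target, it is important to know how much harm it can do.

Theorem 3.11 of [1] shows that irreducibility, aperiodicity and uniform ergodicity pass from $P$ to GO-MCMC, the last by a result of Tierney [3]. It also shows that geometric ergodicity passes, provided that $P$ is reversible. The proof rests on the equivalence of geometric ergodicity and an $L^2$ spectral gap for reversible chains [4, 5].

Many kernels in use, including systematic scans and samplers with momentum, are not reversible, and for non-reversible kernels the equivalence can fail [6]. Chlebicka, Łatuszyński & Miasojedow [7, Section 5] give a geometrically ergodic kernel whose mixture with its time reversal is not geometrically ergodic. As far as we know, no convergence rate has been established for mixtures in which one component is only assumed to be geometrically ergodic and the other is arbitrary.

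We show that there is such a rate and find it exactly. If $P$ satisfies the usual drift condition with factor $e^{-\lambda}$, as every irreducible geometrically ergodic kernel does for some $\lambda>0$, then from almost every starting point the error of GO-MCMC is at most

$$\exp\big(-(c(\lambda,p)-o(1))\,n^{1/3}\big),\qquad c(\lambda,p):=\frac34\left(\frac{\pi^4\lambda^2(1-p)}{2p}\right)^{1/3}. \tag{1}$$

Throughout, $\pi=3.14\ldots$ and $0<p<1$. Neither the power nor the constant can be improved within the class of algorithms covered by Theorem 3.11 of [1]. A short further argument identifies the kernels that always keep a geometric rate. On a standard Borel space with $N\ge2$, they are those with an $L^2$ spectral gap.

Section 2 describes the algorithm, and Section 3 proves the upper bounds and states the main theorem. Section 4 discusses related work. Section 5 constructs the two systems that prove optimality.

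## 2 GO-MCMC without reversibility

Write $q=1-p$. We study the kernel

$$G:=pQ+qP^{\otimes N} \tag{2}$$

on $E^N$, where $\mu P=\mu$ and $Q$ is any Markov kernel that leaves $\mu^{\otimes N}$ invariant. We call such a $Q$ a *recombination kernel*. In Theorem 3.11 of [1], $Q$ is built from finitely many self-inverse maps $T:E^N\to E^N$, each accepted by the Metropolis rule. Our upper bounds use only the invariance. The two model systems use maps $T$ of this kind.

The power $1/3$ has an informal explanation. A non-reversible kernel may cross a corridor of length $\ell$ in $\ell$ steps, and the drift condition allows the corridor to have probability about $e^{-\lambda\ell}$. Recombination can turn the directed motion into a random walk, which stays in the corridor for $n$ steps with probability about $e^{-\mathrm{const}\cdot n/\ell^2}$. The product of these two probabilities is largest when $\ell$ is of order $n^{1/3}$.

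The proof must also handle recombinations that move probability between corridors. We use the fact that $Q$ contracts every $L^s$ norm. Each run of mutations between two recombinations is shown to be a strict contraction if a small amount of integrability is given up. The constant in (1) comes from distributing this loss optimally over time.

## 3 Mathematics and asymptotic convergence

### 3.1 Definitions

The state space $E$ has a countably generated $\sigma$-algebra, and $\mu$ is a probability measure. The total variation norm is $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$. Irreducible means $\varphi$-irreducible. A kernel is *geometrically ergodic* if $\|P^n(x,\cdot)-\mu\|\le M(x)r^n$ with $r<1$ and $M$ finite $\mu$-a.e. A set is *small* if $P^k(x,\cdot)\ge\gamma_0\nu_0$ on it for some $k$, some $\gamma_0>0$ and some probability measure $\nu_0$.

**Definition 3.1** The kernel $P$ has *drift rate* $\lambda>0$ if there are $b<\infty$ and a measurable, $\mu$-a.e. finite $V:E\to[1,\infty]$ such that

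$$PV\le e^{-\lambda}V+b$$

and every set $\{V\le M\}$ is small.

An irreducible aperiodic kernel with invariant distribution $\mu$ is geometrically ergodic if and only if $PV\le e^{-\lambda}V+b1_S$ for some $\lambda>0$, some small set $S$ and some a.e. finite $V\ge1$ [8, Theorem 15.0.1; 4]. The sublevel sets of such a $V$ are small [8, Lemma 15.2.2 and Theorem 5.5.7]. An irreducible geometrically ergodic kernel is automatically aperiodic, so it always has a drift rate.

**Definition 3.2** Let $\|\cdot\|_0$ be the operator norm on the complex square-integrable functions of mean zero under the invariant distribution. The kernel $P$ has an *$L^2$ gap* if $\|P^k\|_0<1$ for some $k$.

For irreducible aperiodic kernels, an $L^2$ gap implies geometric ergodicity [6, Theorem 1.3]. The converse holds if the kernel is reversible [4, 5].

### 3.2 Runs of mutation steps

Assume in this subsection that $P$ has drift rate $\lambda$. We compare two populations that recombine at the same times. On $E^N\times E^N$ put

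$$\bar\mu=\mu^{\otimes2N},\qquad K=P^{\otimes2N},\qquad\bar Q=Q\otimes Q,\qquad W(z)=\sum_{i=1}^{2N}V(z_i).$$

With $B=2Nb/(1-e^{-\lambda})$ we have

$$K^iW\le e^{-\lambda i}W+B,\qquad i\ge0. \tag{3}$$

Invariance gives $\bar\mu(W\wedge M)\le\bar\mu\big((e^{-\lambda i}W+B)\wedge M\big)$. Letting $i\to\infty$ and then $M\to\infty$ shows that $\bar\mu(W)\le B$.

The set $C=\{W\le M\}$ is contained in $\{V\le M\}^{2N}$. Hence, for every sufficiently large $k$,

$$K^k(z,\cdot)\ge\gamma\nu,\qquad z\in C, \tag{4}$$

where $\gamma>0$ and $\nu$ is the $2N$-fold power of a probability measure on $E$.

The number of mutations before a recombination has the distribution $r_j=pq^j$, $j\ge0$, with variance $v=q/p^2$. For $M,k,\gamma,\nu$ as in (4), define the non-negative kernel

$$R:=\sum_{j\ge0}r_jK^j-r_k\gamma\,1_C\otimes\nu, \tag{5}$$

where $(1_C\otimes\nu)(z,\cdot)=1_C(z)\nu$. The quantity to be estimated is

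$$\beta_n:=\int\|G^n(\mathbf x,\cdot)-\mu^{\otimes N}\|\,\mu^{\otimes N}(d\mathbf x).$$

**Proposition 3.3** *For every such $R$ and all $n\ge m\ge1$,*

$$\beta_n\le2\,\mathbb P(\mathrm{Bin}(n,p)<m)+2\,\bar\mu\big((R\bar Q)^m1\big).$$

*Proof.* Let $\bar G=p\bar Q+qK$, let $|f|\le1$, and put $F(\mathbf x,\mathbf y)=f(\mathbf x)-f(\mathbf y)$. Then $\bar G^nF(\mathbf x,\mathbf y)=G^nf(\mathbf x)-G^nf(\mathbf y)$.

Expand $\bar G^n$ into words in $K$ and $\bar Q$. The words with fewer than $m$ letters $\bar Q$ have total weight $\mathbb P(\mathrm{Bin}(n,p)<m)$. The others add up to

$$\sum_{j_1+\dots+j_m\le n-m}(r_{j_1}K^{j_1}\bar Q)\cdots(r_{j_m}K^{j_m}\bar Q)\,\bar G^{\,n-m-j_1-\dots-j_m}.$$

Both $K$ and $\bar Q$ preserve antisymmetry under $\mathbf x\leftrightarrow\mathbf y$, and $\nu$ annihilates bounded antisymmetric functions. When the sum is applied to $F$, each factor $K^{j_i}$ with $j_i=k$ may therefore be replaced by the non-negative kernel $K^k-\gamma1_C\otimes\nu$.

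Now use $|\bar G^jF|\le2$ and drop the restriction on the $j_i$. This bounds the sum in absolute value by $2(R\bar Q)^m1$. Integrate over $\mathbf y$, take the supremum over $f$, and integrate over $\mathbf x$. □

Let $(\omega_i)$ be the stationary chain with kernel $K$. We only use finitely many real functions of $\omega_i$ at a time. Their values form a stationary sequence that extends to negative times, so we may let $i$ range over $\mathbb Z$.

Given an integer $D\ge1$, call $i$ a *cut* if $\omega_{i-D},\dots,\omega_{i-1}\in C$. A *block* consists of a cut and the integers after it that precede the next cut.

**Proposition 3.4** *Let $D\ge1$ and $0<\lambda'<\lambda$. If $M$ is large enough, then almost surely $\mathbb Z$ is partitioned into finite blocks, and the length $L$ of the block containing $0$ satisfies $\mathbb Ee^{\lambda'L}<\infty$.*

*Proof.* Choose $\zeta\in(0,1)$ and $\lambda_1$ with $\lambda'<\lambda_1<\zeta\lambda$. Define

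$$K_*\psi(z)=\mathbb E_z[\psi(\omega_D);\ \omega_i\notin C\text{ for some }0\le i<D].$$

By (3) and the inequalities of Hölder and Markov,

$$K_*W^\zeta\le(e^{-\lambda D}W+B)^\zeta\,\min\{1,\,D(W+B)/M\}^{1-\zeta}.$$

The first factor is at most $e^{-\lambda_1D}W^\zeta$ wherever $W\ge M_0$, for some $M_0$ independent of $M$. On $\{W<M_0\}$ the product tends to zero uniformly as $M\to\infty$. Thus $K_*W^\zeta\le e^{-\lambda_1D}W^\zeta$ everywhere once $M$ is large.

The probability that none of $D,2D,\dots,jD$ is a cut is then $\bar\mu(K_*^j1)\le Be^{-\lambda_1Dj}$. By stationarity, any given $s$ consecutive integers contain no cut with probability $O(e^{-\lambda_1s})$. So the cuts are unbounded in both directions, and $\mathbb P(L=s)=O(se^{-\lambda_1s})$. □

The next proposition is the central estimate. Its norms are those of $L^s(\bar\mu)$, and

$$\kappa:=\pi^2\lambda^2v/2.$$

**Proposition 3.5** *For each $0<\varepsilon<1/2$ there are a kernel $R$ of the form (5) and $0<\delta_0\le\varepsilon/2$ such that*

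$$\|R\psi\|_{1/(\theta+\delta)}\le\exp\Big(-3(1-\varepsilon)\big(\kappa\,\theta(1-\theta)\,\delta^2\big)^{1/3}\Big)\,\|\psi\|_{1/\theta} \tag{6}$$

*for all $\theta\in[\varepsilon,1-\varepsilon]$, all $0<\delta\le\delta_0$ and all measurable $\psi\ge0$.*

*Proof.* Put $\alpha=1-\theta-\delta$, so that $\alpha\ge\varepsilon/2$. By duality, it suffices to bound $\int f^\alpha R(g^\theta)\,d\bar\mu$ for probability densities $f$ and $g$ with respect to $\bar\mu$.

*Choice of $R$.* Fix $\eta>0$ with $(1-\eta)^3>1-\varepsilon$. Let $J$ be independent of $\omega$, with $\mathbb P(J=j)=r_j/\rho$ for $0\le j\le D$, where $\rho=\sum_{j\le D}r_j$. Take $D$ so large that

$$\rho\ge1-\eta,\qquad v_D:=\operatorname{Var}J\ge(1-\eta)v.$$

Choose $M$ by Proposition 3.4 with $\lambda'=(1-\eta)\lambda$. Then choose $k>D$, $\gamma$ and $\nu$ as in (4). This fixes $R$.

*Weights along the path.* Let $\ell_0$ be a large constant. On a block of length $L'$ with midpoint $i_*$, put

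$$a=\frac{(1-\eta)\pi}{\max\{L',\ell_0\}},\qquad h_i=a\tan\big(a(i-i_*)\big).$$

The sequence $(g(\omega_i),h_i)$ is stationary. From here on, $a$ denotes its value on the block containing $0$, and $\ell=\max\{L,\ell_0\}$. With $t=\theta/\alpha$, define for $0\le j\le D$

$$Y_j=1+\frac2{1+t}(j-\mathbb EJ)h_j,\qquad\Phi=2(1-\eta)\theta v_Da^2,\qquad U_j=e^\Phi Y_j^{-t}.$$

Until (8) has been proved, implied constants depend only on $\varepsilon$, $\eta$ and $D$. Since $h_i=O(1/\ell_0)$ for all $i$, both $Y_j$ and $U_j$ are $1+O(1/\ell_0)$, and they are positive for large $\ell_0$. Stationarity gives

$$\mathbb E[g(\omega_J)Y_J]=1+\frac2{1+t}\,\mathbb E[J-\mathbb EJ]\;\mathbb E[g(\omega_0)h_0]=1. \tag{7}$$

We claim that $\ell_0$ can be chosen, independently of $\theta$ and $\delta$, so that

$$\mathbb E[U_J\mid\omega]\le1+r_k\gamma\,1_C(\omega_0). \tag{8}$$

For $\omega_0\in C$ this follows from $U_j=1+O(1/\ell_0)$. If $\omega_0\notin C$, none of $1,\dots,D$ is a cut, so $0,\dots,D$ lie in one block. On that block $h$ is the restriction of a smooth function with $h'=a^2+h^2$, $h=O(\ell^{-1})$ and $h''=O(\ell^{-3})$. Hence

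$$h_j=h_0+j(a^2+h_0^2)+O(\ell^{-3}).$$

Expanding $Y_j^{-t}$ to second order gives

$$\mathbb E[Y_J^{-t}\mid\omega]=1-\frac{2t}{1+t}v_D(a^2+h_0^2)+\frac{t(t+1)}2\cdot\frac4{(1+t)^2}\,v_Dh_0^2+O(\ell^{-3}).$$

The terms in $h_0^2$ cancel. Since $t/(1+t)\ge\theta\ge\varepsilon$, the right side is at most $1-\Phi\le e^{-\Phi}$ for large $\ell_0$. This proves (8), and we now fix $\ell_0$.

*Short runs.* Let $s=\int_Cf\,d\bar\mu$ and $Z=\big(\mathbb Ee^{-\alpha\Phi/\delta}\big)^\delta\le1$. Because $U_j^\alpha Y_j^\theta=e^{\alpha\Phi}$, Hölder's inequality with (7) and (8) yields

$$\begin{aligned}\mathbb E\big[f(\omega_0)^\alpha g(\omega_J)^\theta\big]&=\mathbb E\big[(f(\omega_0)U_J)^\alpha\,(g(\omega_J)Y_J)^\theta\,(e^{-\alpha\Phi/\delta})^\delta\big]\\&\le(1+r_k\gamma s)^\alpha Z\le Z+\alpha r_k\gamma s.\end{aligned} \tag{9}$$

*Long runs.* The rest of $R$ is $R_1=\sum_{j>D}r_jK^j-r_k\gamma1_C\otimes\nu$. It is non-negative because $k>D$. It satisfies $R_11=1-\rho-r_k\gamma1_C$ and $\bar\mu R_1\le(1-\rho)\bar\mu$. The inequality $f(z)^\alpha g(z')^\theta\le\alpha f(z)+\theta g(z')+\delta$ therefore gives

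$$\int f^\alpha R_1(g^\theta)\,d\bar\mu\le1-\rho-\alpha r_k\gamma s.$$

Adding $\rho$ times (9), we obtain

$$\int f^\alpha R(g^\theta)\,d\bar\mu\le1-\rho(1-Z). \tag{10}$$

*Estimate of $Z$.* We have $\alpha\Phi=H/\ell^2$ with $H=2(1-\eta)^3\pi^2\alpha\theta v_D$. By the arithmetic-geometric mean inequality,

$$\lambda'\ell+\frac H{\delta\ell^2}\ge3\Big(\frac{H\lambda'^2}{4\delta}\Big)^{1/3}.$$

Also $H\lambda'^2/4\ge(1-\eta)^6\kappa\alpha\theta$. Consequently

$$Z\le\big(\mathbb Ee^{\lambda'\ell}\big)^\delta\exp\big(-3(1-\eta)^2(\kappa\alpha\theta\delta^2)^{1/3}\big).$$

The expectation is a finite constant by Proposition 3.4. So, uniformly in $\theta$, $f$ and $g$, the right side of (10) is at most

$$1-3(1-\eta)^3\big(\kappa\theta(1-\theta)\delta^2\big)^{1/3}+O(\delta).$$

Since $(1-\eta)^3>1-\varepsilon$, this implies (6) for small $\delta$. □

### 3.3 Rates of convergence

**Proposition 3.6** *If $P$ has drift rate $\lambda$, then $\limsup_nn^{-1/3}\log\beta_n\le-c(\lambda,p)$.*

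*Proof.* Fix $\varepsilon$ and take $R$ from Proposition 3.5. Put

$$I_\varepsilon=\int_\varepsilon^{1-\varepsilon}\sqrt{x(1-x)}\,dx.$$

Choose $\varepsilon=\theta_0<\dots<\theta_m=1-\varepsilon$ so that each subinterval contributes $I_\varepsilon/m$ to this integral. The increments $\delta_i=\theta_{i+1}-\theta_i$ are $O(1/m)$, and uniformly in $i$,

$$\theta_i(1-\theta_i)\delta_i^2=(1+o(1))I_\varepsilon^2/m^2.$$

By Jensen's inequality, $\bar Q$ does not increase any $L^s(\bar\mu)$ norm with $s\ge1$. Applying (6) with $(\theta_i,\delta_i)$ for $i=0,\dots,m-1$ gives

$$\bar\mu\big((R\bar Q)^m1\big)\le\|(R\bar Q)^m1\|_{1/\theta_m}\le\exp\Big(-(3-o(1))(1-\varepsilon)(\kappa I_\varepsilon^2m)^{1/3}\Big).$$

Use Proposition 3.3 with $m=\lfloor(1-\varepsilon)pn\rfloor$. Its binomial term is then exponentially small in $n$. Finally let $\varepsilon\to0$. We have $I_\varepsilon\to\pi/8$, and $3(\kappa p\pi^2/64)^{1/3}=c(\lambda,p)$. □

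**Proposition 3.7** *Let $P$ be irreducible and aperiodic. If $P$ has an $L^2$ gap, then every $G$ of the form (2) is geometrically ergodic. If $P$ has no $L^2$ gap, $E$ is standard Borel and $N\ge2$, then some $G$ of the form (2) is not geometrically ergodic.*

*Proof.* The kernel $P^{\otimes N}$ is irreducible and aperiodic, and hence so is $G$ [1, Proposition 3.5].

The first statement follows by the usual contraction argument. Splitting each factor $L^2(\mu)$ into the constants and their orthogonal complement shows that $\|(P^{\otimes N})^k\|_0=\|P^k\|_0$. All other words in the expansion of $G^k$ are contractions, so

$$\|G^k\|_0\le1-q^k(1-\|P^k\|_0).$$

Thus $G$ has an $L^2$ gap whenever $P$ does.

If $P$ has no gap, its spectrum on the mean-zero functions meets the unit circle. Boundary points of the spectrum are approximate eigenvalues, so there are mean-zero unit vectors $f_n$ with $|\langle Pf_n,f_n\rangle|\to1$. Let $P^*$ be the time reversal of $P$, and take $Q=(P^*)^{\otimes N}$ and $p=1/2$. Then $G$ is reversible. The mean-zero unit vectors $F_n(\mathbf x)=f_n(x_1)\overline{f_n(x_2)}$ satisfy

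$$\langle GF_n,F_n\rangle=|\langle Pf_n,f_n\rangle|^2\to1.$$

So $G$ has no $L^2$ gap and, being reversible, is not geometrically ergodic. □

We collect these results with those of Section 5. Write

$$d_n(\mathbf x)=\|G^n(\mathbf x,\cdot)-\mu^{\otimes N}\|.$$

**Theorem 3.8** *Let $\lambda>0$, $0<p<1$ and $N\ge1$, and let $c(\lambda,p)$ be given by (1).*

1. *Suppose that $P$ has drift rate $\lambda$. For every recombination kernel $Q$ and every $c<c(\lambda,p)$ there is a $\mu^{\otimes N}$-integrable function $M$ such that*
$$d_n(\mathbf x)\le M(\mathbf x)\,e^{-cn^{1/3}}\quad\text{for all }n\text{ and }\mathbf x.$$
*This applies, with some $\lambda>0$, to every irreducible geometrically ergodic $P$.*

2. *There are a target $\mu$, an irreducible geometrically ergodic $P$ with drift rate $\lambda$, and a self-inverse map $T:E^N\to E^N$ preserving $\mu^{\otimes N}$, such that for $Q(\mathbf x,\cdot)=\delta_{T(\mathbf x)}$,*
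$$\limsup_nn^{-1/3}\log d_n(\mathbf x)=-c(\lambda,p)$$
*at a state $\mathbf x$ of positive probability.*

3. *If $N$ is even, there are a product target on a countable space with two loci and an irreducible geometrically ergodic $P$ with drift rate $\lambda$, such that one-point crossing-over of random pairs gives*
$$-\infty<\limsup_nn^{-1/3}\log d_n(\mathbf x)<0$$
*at a state $\mathbf x$ of positive probability.*

4. *Let $E$ be standard Borel, $N\ge2$, and $P$ irreducible and aperiodic. Then $G$ is geometrically ergodic for all recombination kernels and all recombination rates in $(0,1)$ if and only if $P$ has an $L^2$ gap.*

*Proof.* For statement 1, take $M=\sum_ne^{cn^{1/3}}d_n$, which is integrable by Proposition 3.6. The upper bounds in statements 2 and 3 follow, since $M$ is finite at states of positive probability. The lower bounds are Propositions 5.3 and 5.2, respectively. Statement 4 is Proposition 3.7. □

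The strong mixing coefficients of the stationary GO-MCMC chain are at most $\beta_n$, and under statement 1 every positive power of $\beta_n$ is summable. By Ibragimov's theorem (see [9]), its ergodic averages satisfy the central limit theorem for all functions with a moment of order greater than two.

## 4 Relationship with other convergence results

The positive results closest to Theorem 3.8 assume uniform ergodicity [3], or reversibility [1], or an $L^2$ gap. Gaps of mixtures and compositions of component-wise updates are compared in [7, 10]. Statement 1 needs none of these assumptions.

The closest negative result is the example in [7], which shows by a conductance argument that a geometric rate can be lost. The second half of Proposition 3.7 uses the same mixture with the time reversal. Our model systems, like the chains in [7] and in Häggström [11], consist of long deterministic paths attached to a single state.

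The slowdown from $\ell$ to $\ell^2$ is familiar from lifted chains [12], and Choi & Wang [13] observe it when a non-reversible sampler is averaged over a group. Related instabilities for sums of quantum generators appear in [14]. The balance between $\ell$ and $n/\ell^2$ is that of the one-dimensional Donsker–Varadhan asymptotics [15].

Giving up integrability in exchange for subgeometric decay is the idea behind weak Poincaré inequalities [16, 17], which typically bound an $L^2$ error by the oscillation of the test function. Proposition 3.6 moves through the whole scale of $L^s$ spaces, with an exponent that varies in time as in Gross's work on hypercontractivity [18].

Several standard tools are also used. Proposition 3.5 is a form of the Schur test, and its tangent weights come from the classical proof of Wirtinger's inequality [19]. The subtraction in (5) is Nummelin's splitting (see [8]). In Section 5.2, a reversible kernel is represented by swapping a state with its proposal, a well-known device (cf. [20]).

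## 5 Model systems

Both lower bounds come from return times, through a classical Banach algebra argument in renewal theory.

**Proposition 5.1** *Let $G$ be a Markov kernel whose invariant probability measure gives mass $u_\infty>0$ to a state $O$. Let $u_n=G^n(O,\{O\})$, and let $\tau$ be the return time to $O$. If $c>0$ and $\mathbb P_O(\tau>n)\ge\exp(-(c+o(1))n^{1/3})$, then*

$$\limsup_nn^{-1/3}\log|u_n-u_\infty|\ge-c.$$

*Proof.* Suppose not. Then for some $c'>c$, the series $A(z)=(1-z)\sum u_nz^n$ belongs to the Banach algebra of power series with $\sum|a_n|e^{c'n^{1/3}}<\infty$. The characters of this algebra are the evaluations at points $|z|\le1$. An element without zeros in the closed unit disc is therefore invertible [21].

The renewal equation gives

$$A(z)\sum_n\mathbb P_O(\tau>n)z^n=1,\qquad|z|<1.$$

The second factor is bounded in modulus by $\mathbb E_O\tau$, which is finite by Kac's formula. So $A$ has no zeros in the closed disc, and $\sum e^{c'n^{1/3}}\mathbb P_O(\tau>n)<\infty$. This contradicts the hypothesis. □

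### 5.1 A fully decomposable system with one-point crossing-over

An individual has two loci. The first takes values in $\{o\}\cup\{(\ell,u)\in\mathbb Z^2:\ell\ge1,\ |u|\le\ell\}$, and the second is a sign $d$. The kernel $P$ acts as follows.

- From $((\ell,u),d)$, go to $((\ell,u+d),d)$ if $|u+d|\le\ell$, and to $(o,d)$ otherwise.
- From $(o,d)$, draw a uniform sign $d'$. With probability $1/2$ go to $(o,d')$. Otherwise draw $\ell$ with probability proportional to $e^{-3\lambda\ell}$ and go to $((\ell,-d'\ell),d')$.

The invariant distribution gives equal masses to $(o,\pm1)$, and mass proportional to $e^{-3\lambda\ell}$ to $((\ell,u),d)$. The two loci are thus independent.

Let $V=e^{\lambda\sigma}$, where $\sigma\le2\ell+1$ is the number of steps until the first locus equals $o$. Then $PV=e^{-\lambda}V$ when $\sigma>0$, and $PV(o,d)<\infty$. On $\{\sigma\le k\}$ we have $P^{k+1}(\cdot,\{(o,1)\})\ge2^{-k-2}$. So $P$ is irreducible and geometrically ergodic, with drift rate $\lambda$.

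Let $N$ be even. A recombination divides the population into uniformly random pairs and exchanges the second locus within each pair. The target is a product, so every exchange is accepted.

**Proposition 5.2** *For this system and the population $O$ in which every individual is $(o,1)$, we have $\limsup_nn^{-1/3}\log d_n(O)>-\infty$.*

*Proof.* Fix a sign vector $\mathbf d_0$ with $N/2$ entries of each sign. With probability at least $e^{-C_1\ell}$, the first $\ell+1$ steps are mutations that bring every first locus to $(\ell,0)$, with signs $\mathbf d_0$. Here $C_1$ does not depend on $\ell$.

Until an individual leaves the segment, the sign vector is a finite Markov chain with a symmetric transition matrix, and each mutation adds it to the position vector $\mathbf u\in\mathbb Z^N$. Let $\mathcal D$ be the communicating class of $\mathbf d_0$. Pairing opposite signs shows that $\mathcal D=-\mathcal D$, so the mean displacement in equilibrium is zero.

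Ignore the ends of the segment for the moment, and cut the path at the visits of the sign vector to $\mathbf d_0$. The displacements over these excursions are i.i.d. with mean zero, and the durations have exponential tails. Inserting one mutation at a visit to $\mathbf d\in\mathcal D\setminus\{\mathbf d_0\}$ changes the displacement by $\mathbf d$. As $-\mathbf d_0$ is among these $\mathbf d$, the covariance is non-degenerate on the linear span of $\mathcal D$. The vector $\mathbf u$ always lies in this span.

Donsker's theorem and compactness now give $c_1>0$ with the following property for large $\ell$. From any $\mathbf d\in\mathcal D$ and any $\mathbf u$ in the span with $|\mathbf u|\le\ell/2$, the walk stays in $\{|\mathbf u|<\ell\}$ for $\ell^2$ steps and ends in $\{|\mathbf u|\le\ell/2\}$ with probability at least $c_1$. Hence

$$\mathbb P_O(\tau>n)\ge e^{-C_1\ell}\,c_1^{\lceil n/\ell^2\rceil}.$$

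Take $\ell=\lceil n^{1/3}\rceil$ and apply Proposition 5.1. □

### 5.2 A system attaining the constant

Let $E_0=\{o\}\cup\{(j,w,x):j\in\{1,2,\dots\},\ w\ge\lambda,\ 0<x<\pi\}$. Define a kernel $P_0$ on $E_0$ as follows.

- From $(j,w,x)$, go to $(j,w,x+\pi\lambda/w)$ if $x+\pi\lambda/w<\pi$, and to $o$ otherwise.
- From $o$, stay with probability $1/2$. Otherwise draw $j$ with probability $2^{-j}$, draw $w$ with density proportional to $e^{-w}w^{-2}$, and draw $x$ uniformly from $(0,\pi\lambda/w)$.

The invariant distribution $\mu_0$ has an atom at $o$, and elsewhere it has density proportional to $2^{-j}e^{-w}/w$. Define the *level* of a point by

$$z=w+2\log\sin x.$$

In the coordinates $(j,z,x)$ the density is proportional to

$$2^{-j}e^{-z}\,\frac{\sin^2x}{w},\qquad w=z-2\log\sin x\ge\lambda. \tag{11}$$

A second kernel $Q_0$ fixes $o$. From $(j,w,x)$, with probability $1-1/j$ it *reflects* $x$ to $\pi-x$. With probability $1/j$ it *redraws* the point from the conditional distribution given $(j,z)$ specified by (11). Both moves preserve $j$ and the level, and $Q_0$ is reversible with respect to $\mu_0$.

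Now take $E=E_0\times E_0$ and $\mu(d\xi,d\xi')=\mu_0(d\xi)Q_0(\xi,d\xi')$. The kernel $P$ updates the first entry by $P_0$, and then draws the second entry by applying $Q_0$ to the new first entry. It leaves $\mu$ invariant.

Let $V=e^{\lambda\sigma}$, where $\sigma\le w/\lambda+1$ is the number of steps until the first entry is $o$. Then $PV=e^{-\lambda}V$ when $\sigma>0$. When $\sigma=0$, $PV$ is a finite constant because $w^{-2}$ is integrable. With $O=(o,o)$, we have $P^k(\cdot,\{O\})\ge2^{-k}$ on $\{\sigma\le k\}$ for $k\ge1$. So $P$ is irreducible and geometrically ergodic, with drift rate $\lambda$.

Let $T$ swap the two entries of the first individual. It is self-inverse, and it preserves $\mu^{\otimes N}$ because $Q_0$ is reversible. It is therefore always accepted. This operator is admissible in Theorem 3.11 of [1], although it exchanges nothing between individuals.

**Proposition 5.3** *For this system and $\mathbf x=(O,\dots,O)$, we have $\limsup_nn^{-1/3}\log d_n(\mathbf x)\ge-c(\lambda,p)$.*

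*Proof.* The first individual is a Markov chain by itself, so it suffices to apply Proposition 5.1 to its return time $\tau$ to $O$.

*The embedded chain.* The number of swaps between two mutations is odd with probability $\phi=p/(1+p)$. The first entry, observed just before each mutation, is thus a Markov chain with kernel $P_0((1-\phi)I+\phi Q_0)$. Let $\tau'$ be its return time to $o$. Requiring the first step to be a mutation, we get

$$\mathbb P(\tau>n)\ge q\,\mathbb P(\tau'>s)-\mathbb P(\mathrm{Bin}(n,q)>s).$$

For $s=\lceil(1+\varepsilon)qn\rceil$ the last term is exponentially small. It is therefore enough to prove

$$\liminf_ss^{-1/3}\log\mathbb P(\tau'>s)\ge-\frac34\Big(\frac{\pi^4\lambda^2}{2p}\Big)^{1/3}. \tag{12}$$

*Cycles.* Fix the label $j$. After each $P_0$-step, an independent coin prescribes no move, a reflection or a redraw, with probabilities $1-\phi$, $\phi(1-1/j)$ and $\phi/j$. The redraws divide the infinite coin sequence into i.i.d. *cycles*.

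Let $\Theta$ be the number of $P_0$-steps in a cycle, which is geometric. Let $s_i=\pm1$ according as the number of reflections before its $i$-th step is even or odd, and put $S=s_1+\dots+s_\Theta$. With $r=1-2\phi+\phi/j$,

$$\mathbb E[s_is_{i+k};\ \Theta\ge i+k]=r^k\,\mathbb P(\Theta\ge i).$$

Summing gives

$$\frac{\mathbb ES^2}{\mathbb E\Theta}=\frac{1+r}{1-r}\longrightarrow\frac{1-\phi}\phi=\frac1p\qquad(j\to\infty). \tag{13}$$

Consider a cycle that starts at a large level $z$. By (11), its initial angle $x$ has density proportional to $(z/w)\sin^2x$, independently of its coins. This density is symmetric about $\pi/2$, is $O(\sin^2x)$, and tends to $(2/\pi)\sin^2x$ as $z\to\infty$. Unless the chain hits $o$, the level changes by

$$\Delta=2\log\sin(x+\chi)-2\log\sin x,\qquad\chi=\pi\lambda S/w.$$

Call the cycle *good* if $\min\{x,\pi-x\}\ge z^{-3/4}$ and $\Theta\le z^{1/8}$. A cycle fails to be good with probability $O(z^{-9/4})$. In a good cycle, $w=z+O(\log z)$, and apart from reflections the angle moves by $O(z^{-7/8})$. So the chain does not hit $o$, and uniformly over good cycles,

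$$\Delta=2\chi\cot x-(1+o(1))\frac{\chi^2}{\sin^2x}=O(z^{-1/8}).$$

The first term has mean zero on the good event, by the symmetry in $x$. Under the limiting density, $\sin^{-2}x$ has mean $2$ and $\cot^2x$ has mean $1$. Hence, with $A=2\pi^2\lambda^2\,\mathbb ES^2$,

$$z^2\,\mathbb E[\Delta;\text{good}]\to-A,\qquad z^2\,\mathbb E[\Delta^2;\text{good}]\to2A. \tag{14}$$

*Stages.* Fix $u\ge2$ and let $m\to\infty$. A *stage* consists of $n_m=\lceil um^{2/3}\rceil$ cycles. Suppose that a stage starts at a level $z_m$ with $z_m/m^{1/3}\to y>0$. We claim that all its cycles are good with probability tending to one, and that its total change of level converges in law to

$$\mathcal N(-Au/y^2,\ 2Au/y^2). \tag{15}$$

To see this, give bad cycles the increment zero, and stop the level when it has moved by $m^{1/6}$. By (14) and Doob's inequality, stopping occurs with probability tending to zero. The expected number of bad cycles before stopping is $O(m^{2/3}m^{-3/4})=o(1)$. The increments tend to zero uniformly, and their summed conditional means and variances converge in probability to the parameters in (15). The martingale central limit theorem [22, Chapter 3] proves the claim.

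*Following a curve.* Put $Y=(2A/\pi)^{1/3}$, and define $y(t)$ for $0\le t\le1$ by

$$y=Y\sin\psi,\qquad t=(\psi-\sin\psi\cos\psi)/\pi,\qquad0\le\psi\le\pi.$$

On $(0,1)$ this function is smooth and positive, with $y'=(A/y^2)\cos\psi$. Set $\Lambda=(y'+A/y^2)^2\,y^2/(4A)$. Then

$$\int_0^1\Lambda\,dt=\frac Y4\int_0^\pi(1+\cos\psi)^2\,d\psi=\frac{3\pi Y}8=\frac34\Big(\frac{\pi^4\lambda^2\,\mathbb ES^2}2\Big)^{1/3}. \tag{16}$$

Fix a small $\varepsilon>0$. For $t_i=\varepsilon+in_m/m\le1-\varepsilon$, define the target levels $\hat z_i=m^{1/3}y(t_i)$.

The chain can leave $o$ with label $j$ at a level within $1$ of $\hat z_0$ and be redrawn at once. The entrance density has the form (11) on $\{x<\pi\lambda/w\}$. Restricting to $\pi\lambda/(4\hat z_0)<x<\pi\lambda/(2\hat z_0)$ shows that this event has probability at least a constant times $\hat z_0^{-4}e^{-\hat z_0}$.

Uniformly in $i$, we have $\hat z_{i+1}-\hat z_i=uy'(t_i)+o(1)$. Suppose that a stage starts within $1$ of $\hat z_i$. To end within $1$ of $\hat z_{i+1}$, its increment must fall in an interval of length $2$ that lies within distance $3$ of $uy'(t_i)$. By (15) and compactness, for large $m$ this happens, with all cycles good, with probability at least

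$$c_2u^{-1/2}e^{-u\Lambda(t_i)}.$$

Here $c_2>0$ does not depend on $u$, $m$, $i$ or the starting level.

There are $(1-2\varepsilon+o(1))m^{1/3}/u$ stages. Multiplying the estimates by the Markov property, the chain completes at least $(1-3\varepsilon)m$ cycles before returning to $o$ with probability at least

$$\exp\Big(-m^{1/3}\Big[y(\varepsilon)+\int_0^1\Lambda\,dt+O\Big(\frac{\log u}u\Big)+o(1)\Big]\Big).$$

Take $m=\lceil s/((1-4\varepsilon)\mathbb E\Theta)\rceil$. The first $\lceil(1-3\varepsilon)m\rceil$ cycles of the coin sequence contain more than $s$ steps, except on an event whose probability is exponentially small in $m$. Let $s\to\infty$, then $u\to\infty$, and then $\varepsilon\to0$. By (16),

$$\liminf_ss^{-1/3}\log\mathbb P(\tau'>s)\ge-\frac34\Big(\frac{\pi^4\lambda^2\,\mathbb ES^2}{2\,\mathbb E\Theta}\Big)^{1/3}.$$

This holds for every $j$, so (13) gives (12). □

## 6 Conclusions

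For an irreducible geometrically ergodic mutation kernel, recombination at a fixed rate $p<1$ can destroy geometric convergence, but the bound (1) always holds from almost every starting point. The power $1/3$ occurs even for one-point crossing-over on a fully decomposable target. The constant is optimal for the self-inverse operators admitted in [1].

The bound is asymptotic. Its constant does not depend on the population size, but the prefactor $M$ may. The best constant for operators that only exchange loci between individuals is not determined here.
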